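\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\x{\bm{x}}\def\y{\bm{y}}\def\z{\bm{z}}\def\w{\bm{w}}\def\v{\bm{v}}
\def\u{\bm{u}}\def\f{\bm{f}}\def\g{\bm{g}}\def\h{\bm{h}}\def\e{\bm{e}}
\def\p{\bm{p}}\def\q{\bm{q}}\def\m{\bm{m}}\def\bxi{\bm{\xi}}
\def\bnull{\bm{0}}\def\bone{\bm{1}}\def\bphi{\bm{\varphi}}\def\bpsi{\bm{\psi}}
\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\PP{\mathbb{P}}\def\EE{\mathbb{E}}

\begin{document}

\title{Hirsch's generic convergence theorem survives bounded delays of zero
mean variation and fails for every nonconstant stationary ergodic one}
\author{Claude}
\date{Autonomous unpublished manuscript}
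\maketitle

\begin{abstract}
We study continuously differentiable irreducible monotone systems on an
invariant box, with any number of equilibria and with bounded measurable
heterogeneous delays. We show that almost every solution converges to an
equilibrium if the mean variation of the delays is below a positive threshold,
which depends on the system and on the delay bound. The equilibria need not be
isolated or hyperbolic. Conversely, for every nonconstant bounded stationary
ergodic delay, we construct a smooth four-dimensional irreducible monotone
system in which, with probability one, an open set of solutions oscillates
forever. Hence a stationary ergodic delay preserves generic convergence for all
these systems if and only if it is constant. For a compact
translation-invariant class of delays, the necessary and sufficient condition
is that all its members have zero mean variation.
\end{abstract}

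\section{Introduction}

Genetic switches, excitatory neural networks and cooperating populations are
commonly modeled by \emph{monotone} systems, whose solutions preserve the order
of their initial conditions~\cite{Smith}. Such models often have several
equilibria, since this is what allows them to switch or to store information.
The central result about their long-term behavior is Hirsch's \emph{generic
convergence theorem}: in an irreducible monotone system, almost every bounded
solution approaches the equilibria~\cite{Hirsch85,Hirsch88}. For smooth systems
it converges to a single equilibrium, and the theory covers equations with
constant delays~\cite{Smith,Polacik,SmithThieme,EHS}.

Transport and communication delays are seldom constant, and much effort has gone
into showing that this does not matter for monotone systems. Stability is
insensitive to bounded time-varying delays for positive linear
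systems~\cite{Liu} and, as Feyzmahdavian, Charalambous and Johansson proved, for
sub-homogeneous positive monotone systems~\cite{FCJ}. Later work removed
sub-homogeneity from the local statement, enlarged the guaranteed regions of
attraction and admitted unbounded delays~\cite{DL,FBJ}. These results treat one
equilibrium at a time. In a multistable system they give a box around each
asymptotically stable equilibrium, as in~\cite[Example~1]{FCJ}, and leave the
fate of the other solutions open.

Our starting point is~\cite[Theorem~1]{FCJ}. It states that if an invariant box
contains exactly one equilibrium, then all solutions in the box converge to it
under all bounded heterogeneous time-varying delays. Does almost every solution
still converge when the equilibrium is not unique? The classical arguments
compare a solution with its own time shifts, and these are no longer solutions
when the delays vary. For time-periodic monotone systems, typical solutions are
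known to approach periodic orbits~\cite{PT}, and small periodic perturbations of
autonomous systems are treated in~\cite{HP,WY}. To our knowledge, no generic
convergence theorem is available for general time-varying delays.

This paper answers the question in terms of the \emph{mean variation} of the
delays. First, each irreducible monotone system on an invariant box remains
generically convergent under all delays, with a given bound, whose mean
variation is small enough. The delays may drift over their whole range, jitter
arbitrarily fast and jump occasionally, and they need not be periodic or
recurrent. Second, \emph{every} nonconstant bounded stationary ergodic delay,
however small or slow its fluctuations, almost surely sustains an attracting
oscillation in some irreducible monotone system. This includes periodic,
quasiperiodic and ergodic Markov delays. Thus the principle that time-varying
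delays are no worse than constant ones has a precise limit once there are
several equilibria. Together, the two results determine which stationary ergodic
delays, and which compact translation-invariant classes of delays, preserve
Hirsch's theorem.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem}
describes the systems under study. The results are stated and illustrated in
Section~\ref{sec:results}, and Section~\ref{sec:concl} lists what remains open.
The proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

Bold letters denote vectors, and $\bone$ is the vector of ones. The inequalities
$\x\le\y$ and $\x<\y$ are meant in every component, and
$[\w,\v]=\{\x:\w\le\x\le\v\}$. For a vector or a matrix, $|\cdot|$ is the
largest absolute value of an entry. A delay bound $r>0$ is fixed throughout. The
history of a function $\x$ at time $t$ is $\x_t(s)=\x(t+s)$, $s\in[-r,0]$, and
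$\|\x_t\|$ is its supremum norm. Histories are ordered pointwise, and a vector
is identified with the corresponding constant history.

\subsection{Preliminaries}

Let $\mathcal W\subseteq\R^n$ be a product of open intervals. A continuously
differentiable vector field on $\mathcal W$ is \emph{cooperative} if the
off-diagonal entries of its Jacobian are non-negative, and
\emph{order-preserving} if all entries are.

\begin{proposition}[{\cite[Remark 3.1.1]{Smith}}]\label{prop:kamke}
If $\f$ is cooperative, $\x\le\y$ and $x_i=y_i$, then $f_i(\x)\le f_i(\y)$.
\end{proposition}

The next quantity measures how much a delay changes in the long run.

\begin{definition}
The \emph{mean variation} of a bounded measurable scalar, vector or matrix
signal $\tau$ is
\[
V(\tau)=\liminf_{T\to\infty}\frac1T\int_0^T\!\!\int_0^1
|\tau(t+s)-\tau(t)|\,ds\,dt .
\]
\end{definition}

\begin{definition}
A \emph{stationary ergodic delay} is a random signal
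$\tau(t)=\hat\tau(S^t\omega)$, $t\in\R$. Here $S^t$ is a jointly measurable,
measure-preserving and ergodic flow on a probability space $(\Omega,\PP)$, and
$\hat\tau$ is measurable with all entries in $[0,r]$. The delay is
\emph{constant} if $\hat\tau$ is almost surely constant.
\end{definition}

Examples are periodic and quasiperiodic signals with uniformly distributed
phases, and functions of stationary irreducible finite Markov chains.

\section{Problem Statement}\label{sec:problem}

As in~\cite{FCJ}, we consider the system
\begin{equation}\label{sys}
\dot x_i(t)=f_i\bigl(\x(t)\bigr)
+g_i\bigl(x_1(t-\tau^i_1(t)),\dots,x_n(t-\tau^i_n(t))\bigr),\quad t\ge0,
\qquad \x_0=\bphi ,
\end{equation}
for $i=1,\dots,n$. The matrix of delays $\tau=(\tau^i_j)$ is measurable with
entries in $[0,r]$, the initial condition $\bphi$ is continuous, and the
equation holds for almost every $t$. We put $\h=\f+\g$. The equilibria
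of~\eqref{sys} are the zeros of $\h$, whatever the delays.

\begin{assumption}\label{ass}
The vector fields $\f$ and $\g$ are continuously differentiable on
$\mathcal W$, and:
\begin{itemize}
\item[(a)] $\f$ is cooperative and $\g$ is order-preserving;
\item[(b)] for all $\x,\y^1,\dots,\y^n\in\mathcal W$, the matrix with entries
$\partial_jf_i(\x)+\partial_jg_i(\y^i)$ is irreducible (no condition if $n=1$);
\item[(c)] there are $\w<\v$ in $\mathcal W$ with
$\h(\w)\ge\bnull\ge\h(\v)$.
\end{itemize}
\end{assumption}

Conditions (a) and (c) come from~\cite[Theorem~1]{FCJ}. Condition (b) is the
irreducibility hypothesis of Hirsch's theory, and it takes the place of
uniqueness of the equilibrium.

A \emph{subsolution} satisfies~\eqref{sys} with $\le$ in the differential
equation, and a \emph{supersolution} satisfies it with $\ge$. By (a), a
subsolution whose history lies below that of a supersolution stays below
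it~\cite[Theorem~5.1.1]{Smith}. This comparison principle also holds for
measurable delays, by Gronwall's inequality applied to the negative part of the
difference. By (c), solutions with initial conditions in
\[
\mathcal X=\mathcal C\bigl([-r,0],[\w,\v]\bigr)
\]
remain in $[\w,\v]$, and we consider only these solutions. If one of them
converges, its limit is an equilibrium.

For an equilibrium $\e$, let $\alpha(\e)$ be the largest real part of an
eigenvalue of $D\h(\e)$. Let $E_0$ be the compact set of equilibria in $[\w,\v]$
with $\alpha(\e)\le0$. It is determined by the delay-free system.

\begin{definition}\label{def:gc}
System~\eqref{sys} is \emph{generically convergent} if:
\begin{itemize}
\item[(i)] the solution converges for all $\bphi$ in a relatively open and dense
subset of $\mathcal X$;
\item[(ii)] for all continuous $\bphi$ and $\bpsi>\bnull$, and almost every
$\lambda\in\R$ with $\bphi+\lambda\bpsi\in\mathcal X$, the solution starting
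from $\bphi+\lambda\bpsi$ converges to a point of $E_0$.
\end{itemize}
\end{definition}

Property (ii) implies that convergence is prevalent in the sense used
in~\cite{EHS}. Our aim is to find the delays for which Assumption~\ref{ass}
implies generic convergence.

\section{Main Results}\label{sec:results}

\subsection{Delays of Small Mean Variation}

Our first result extends Hirsch's theorem to heterogeneous time-varying delays.

\begin{theorem}\label{thm:pos}
Under Assumption~\ref{ass}, there is $\varepsilon>0$, depending only on $\f$,
$\g$, $\w$, $\v$ and $r$, such that system~\eqref{sys} is generically convergent
whenever $V(\tau)<\varepsilon$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:pos}.
\end{IEEEproof}

The hypothesis covers slow drift, rare jumps and fast jitter of small amplitude,
in any combination.

\begin{corollary}
Under Assumption~\ref{ass}, system~\eqref{sys} is generically convergent if
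$\tau=\tau_a+\tau_b$ and
\[
\limsup_{T\to\infty}\frac1T\Bigl(\frac12\operatorname{Var}_{[0,T]}\tau_a
+2\int_0^T|\tau_b(t)|\,dt\Bigr)<\varepsilon ,
\]
where $\operatorname{Var}$ denotes total variation.
\end{corollary}

Indeed, the left-hand side bounds $V(\tau)$, because
$\int_0^T|\tau_a(t+s)-\tau_a(t)|\,dt\le s\operatorname{Var}_{[0,T+1]}\tau_a$ for
$s\in[0,1]$.

\begin{example}\label{ex:scalar}
The bistable equation $\dot x(t)=-x(t)+2\tanh\bigl(2x(t-\tau(t))\bigr)$
satisfies Assumption~\ref{ass} on $[-2,2]$. Let $P=\log10$ and $r=2P$. The delay
$\tau(t)=P(1+\sin\sqrt t)$ sweeps through $[0,r]$ infinitely often. Since
$V(\tau)=0$, almost every solution converges.

Now let $\tau(t)=t-(k-1)P$ on $[kP,(k+1)P)$, which obeys the same bound. The
samples $s_k=x(kP)$ satisfy $s_{k+1}=0.1s_k+1.8\tanh(2s_{k-1})$. Since
$|s_k|\le2$, we see that $s_{k-1}>1$ implies $s_{k+1}>1$, and $s_{k-1}<-1$
implies $s_{k+1}<-1$. Every solution with $\varphi(-P)>1$ and $\varphi(0)<-1$
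therefore oscillates forever.
\end{example}

\begin{remark}
For constant delays, the velocity $\dot\x$ solves the variational equation, and
the contraction of the positive cone~\cite{Birkhoff} can be applied to it. This
mechanism is well known in the smooth autonomous theory;
see~\cite{Polacik,Sontag}. For time-varying delays the velocity does not solve
that equation. The proof of Theorem~\ref{thm:pos} rests on two facts. The error
made by freezing the delays is small \emph{relative to the current speed}, even
near degenerate equilibria. In addition, two convergence criteria
(Lemma~\ref{lem:crit}) hold for all bounded delays.
\end{remark}

\subsection{Stationary Ergodic Delays}

The second delay in Example~\ref{ex:scalar} is large, discontinuous and designed
for the equation. One might hope that a mild delay such as
$1+10^{-6}\sin(10^{-6}t)$ is safe for all monotone systems. The next theorem
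shows that it is not.

\begin{theorem}\label{thm:neg}
Let $\tau$ be a nonconstant scalar stationary ergodic delay. There are
$C^\infty$ vector fields $\f,\g$ on $\R^4$ and a box $[\w,\v]$ that satisfy
Assumption~\ref{ass}, and a smooth closed curve without equilibria in the
interior of the box, with the following property. For almost every $\omega$, the
system
\[
\dot\x(t)=\f\bigl(\x(t)\bigr)+\g\bigl(\x(t-\tau(t))\bigr)
\]
has a solution $\x^\star$ that runs around the curve with speed bounded away
from zero, and every solution whose initial condition is close enough to
$\x^\star_0$ approaches $\x^\star$ exponentially. For a periodic delay, this
holds for every phase.
\end{theorem}

\begin{IEEEproof}
See Appendices~\ref{app:maps} and~\ref{app:neg}.
\end{IEEEproof}

The system does not depend on $\omega$, although $\x^\star$ and its basin do. By
Theorem~\ref{thm:pos}, the same system is generically convergent for every
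constant delay. The oscillation is thus stabilized by the variation of the delay
alone.

\begin{remark}
Autonomous monotone systems can contain arbitrary dynamics, but in unstable
form~\cite{Smale,Hirsch85}. Stable subharmonic oscillations can be produced by a
suitably designed periodic time dependence~\cite{Takac}. In
Theorem~\ref{thm:neg}, the signal is prescribed and enters only as a delay. We
use it to contract the phase of an oscillator. That a variable delay can
contract phases, through mode locking of $t\mapsto t-\tau(t)$, was shown for
periodic delays by Otto, M\"uller and Radons~\cite{OMR,MOR}; see~\cite{MBR} for
quasiperiodic delays. To handle every ergodic delay we average over a
translation parameter, an idea that comes from the Herman--Avila--Bochi formula
for matrix products~\cite{AB}. The oscillator is then made monotone by a variant
of the doubling construction of Gouz\'e and Cosner described in~\cite{ESS}.
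\end{remark}

\subsection{Delays That Preserve Generic Convergence}

Let $\tau=(\tau_1,\dots,\tau_m)$ be a finite family of signals with values in
$[0,r]$. We say that it \emph{preserves generic convergence} if
system~\eqref{sys} is generically convergent, in every dimension, whenever
Assumption~\ref{ass} holds and each $\tau^i_j$ belongs to the family.

\begin{theorem}\label{thm:iff}
\begin{itemize}
\item[(a)] A stationary ergodic family almost surely preserves generic
convergence if it is constant, and almost surely fails to do so otherwise.
\item[(b)] Let $\mathcal D$ be a translation-invariant set of families
$\tau:\R\to[0,r]^m$ that is compact in $L^1_{\rm loc}$. Every
$\tau\in\mathcal D$ preserves generic convergence if and only if $V(\tau)=0$ for
every $\tau\in\mathcal D$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:iff}.
\end{IEEEproof}

The usual uncertainty classes, defined by a bound on $|\dot\tau|$ or by a
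minimum dwell time between jumps, are compact and translation-invariant. Each
system therefore tolerates some positive bound on $|\dot\tau|$, but no positive
bound serves all systems.

\section{Conclusions and Future Directions}\label{sec:concl}

For irreducible monotone systems on an invariant box, we extended generic
convergence to bounded heterogeneous delays of small mean variation. We also
showed that every nonconstant bounded stationary ergodic delay almost surely
destroys it in some four-dimensional system. Two questions remain open. Our
threshold $\varepsilon$ is obtained partly by compactness, and explicit values
would be useful. Moreover, the converse is proved for stationary ergodic delays
and for compact invariant classes. We do not know whether every individual
signal with $V(\tau)>0$ fails to preserve generic convergence.

\appendix

\subsection{Technical Lemmas}\label{app:lemmas}

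Assumption~\ref{ass} is in force here and in Appendix~\ref{app:pos}. We use
linear systems
\begin{equation}\label{lin}
\dot z_i(t)=\sum_j a_{ij}(t)z_j(t)+\sum_j b_{ij}(t)z_j(t-\tau^i_j(t))
\end{equation}
with $a_{ij}=\partial_jf_i(\x)$ and $b_{ij}=\partial_jg_i(\y^i)$, where the
points $\x,\y^i\in[\w,\v]$ depend measurably on $t$. By compactness and
irreducibility there are $K,\beta>0$ such that
\[
\sum_j\bigl(|a_{ij}|+b_{ij}\bigr)\le K,\qquad
\sum_{i\notin\mathcal I,\ j\in\mathcal I}(a_{ij}+b_{ij})\ge\beta
\]
for all $i$ and all nonempty proper subsets $\mathcal I$ of $\{1,\dots,n\}$. A
solution with $\z_0\ge\bnull$ stays non-negative and satisfies
\begin{equation}\label{lower}
z_i(t')\ge e^{-K(t'-t)}z_i(t),\qquad t'\ge t\ge0 .
\end{equation}
The first lemma is a form of Birkhoff's contraction principle that is uniform in
the delays.

\begin{lemma}\label{lem:lin}
There are $T_0$ and $C_H>1$, depending only on $n,r,K,\beta$, such that:
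\begin{itemize}
\item[(a)] every non-negative solution of~\eqref{lin} satisfies
$\z_t\ge C_H^{-1}\|\z_t\|\bone$ for $t\ge T_0$;
\item[(b)] if $\u>\bnull$ and $\z$ are solutions, and $I(t)$ is the smallest
interval containing $z_i(s)/u_i(s)$ for all $i$ and all $s\in[t-r,t]$, then the
intervals $I(t)$ are nested and $|I(t+T_0)|\le(1-C_H^{-2})|I(t)|$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Let $T_0=2r+(n-1)(r+1)$. It suffices to take $t=T_0$. Put $M=|\z(r)|$.
By~\eqref{lower}, $\|\z_r\|\le e^{Kr}M$, so $\|\z_{T_0}\|\le e^{KT_0}M$. Also,
some component is at least $e^{-KT_0}M$ on $[r,T_0]$.

Suppose that the components in a proper subset $\mathcal I$ are at least $cM$ on
$[t_1,T_0]$. Then $\sum_{i\notin\mathcal I}(\dot z_i+Kz_i)\ge\beta cM$ on
$[t_1+r,t_1+r+1]$. Hence one more component is at least
$n^{-1}e^{-K(T_0+1)}\beta cM$ on $[t_1+r+1,T_0]$. After $n-1$ such steps, all
components are bounded below by a fixed multiple of $M$ on $[T_0-r,T_0]$.

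(b) If $I(t)=[a,b]$, then $\z-a\u$ and $b\u-\z$ stay non-negative, so the
intervals are nested. Let $I(t+T_0)=[a',b']$. Applying (a) to $\z-a\u$ and to
$\u$ gives $b'-a\le C_H^2(a'-a)$. Therefore
$b'-a'\le(1-C_H^{-2})(b'-a)\le(1-C_H^{-2})(b-a)$.
\end{IEEEproof}

\begin{lemma}\label{lem:crit}
There is $\rho>0$ such that, for arbitrary delays, a solution $\x$
of~\eqref{sys} converges in each of the following cases:
\begin{itemize}
\item[(a)] $\x_t\le\p\le\x_{t'}$ for some $t,t'\ge0$ and some vector $\p$ with
$\h(\p)\ge\bnull$ or $\h(\p)\le\bnull$;
\item[(b)] $\|\x_t-\e\|<\rho$ for some $t\ge0$ and some $\e\in E_0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We begin with the comparison argument of~\cite{FCJ}. Let $\p\in\mathcal W$ with
$\p\le\v$ and $\h(\p)\ge\bnull$. The solution of
$\dot\y(t)=\f(\y(t))+\g(\y(t-r))$ with $\y_0=\p$ is
non-decreasing~\cite[Corollary~5.2.2]{Smith}. It is bounded by $\v$ and by every
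equilibrium above $\p$. It therefore converges to the least equilibrium above
$\p$, which we call $\p^+$. Since $\y$ is non-decreasing, its time shifts are
subsolutions of~\eqref{sys}. Thus
\begin{equation}\label{liminf}
\x_t\ge\p\ \text{ for some }t\quad\Longrightarrow\quad
\liminf_{s\to\infty}\x(s)\ge\p^+ .
\end{equation}
A symmetric statement holds if $\p\ge\w$ and $\h(\p)\le\bnull$.

(a) If $\h(\p)\ge\bnull$, then $\x\le\p^+$ from time $t$ on,
and~\eqref{liminf} gives $\x(s)\to\p^+$. The other case is symmetric.

(b) Since $E_0$ is compact, it suffices to find a radius for each $\e\in E_0$.
Let $\bxi,\bm\eta>\bnull$ be right and left Perron vectors of $D\h(\e)$ with
$\bm\eta^\top\bxi=1$. Consider the equations
\[
\h(\p)=\mu\bxi,\qquad \bm\eta^\top(\p-\e)=\sigma
\]
in the unknowns $(\p,\mu)$. Their Jacobian at $(\e,0)$ is nonsingular, because
$D\h(\e)$ is invertible on the kernel of $\bm\eta^\top$. They have a $C^1$
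solution $\p(\sigma),\mu(\sigma)$ near $\sigma=0$, with $\p'(0)=\bxi$ and
$\mu'(0)=\alpha(\e)$. We restrict $\sigma$ so that $\p'(\sigma)\ge\bxi/2$.

If $a<b$, $\p(a)\le\v$ and $\mu>0$ on $[a,b)$, then
\begin{equation}\label{sweep}
\p(b)\le\p(a)^+ .
\end{equation}
Otherwise, let $\sigma<b$ be the last parameter with $\p(\sigma)\le\p(a)^+$.
Equality holds in some component $i$, and Proposition~\ref{prop:kamke} gives
$h_i(\p(\sigma))\le0$, a contradiction.

Suppose that $\alpha(\e)<0$. Then $\mu(\sigma)$ has the sign of $-\sigma$ near
$0$. If $\x_t$ is near $\e$, then~\eqref{liminf} and~\eqref{sweep} with $b=0$
give $\liminf\x\ge\e$. By symmetry $\limsup\x\le\e$.

Suppose now that $\alpha(\e)=0$. Let $[a,b]$ be the smallest interval with
$\p(a)\le\x_t\le\p(b)$. If $\mu>0$ on $[a,b]$, then $\x\to\p(a)^+$
by~\eqref{liminf} and~\eqref{sweep}. The case $\mu<0$ is symmetric.

In the remaining case, $\p(\sigma_0)$ is an equilibrium for some
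$\sigma_0\in[a,b]$. Let $\z$ solve the linearization of~\eqref{sys} at $\e$ with
$\z_t=\x_t-\p(\sigma_0)$. This linear system has the constant solution $\bxi$.
By Lemma~\ref{lem:lin}(b), for each $k$ there is $\kappa$ with
\[
|\kappa|\le C(b-a),\qquad
\|\z_{t+kT_0}-\kappa\bxi\|\le C(1-C_H^{-2})^k(b-a),
\]
where $C$ does not depend on $k$. For fixed $k$, as $|a|+|b|\to0$, Gronwall's
inequality gives $\x-\p(\sigma_0)-\z=o(b-a)$ on $[t,t+kT_0]$, uniformly in the
delays. Also $\p(\sigma_0+\kappa)-\p(\sigma_0)-\kappa\bxi=o(b-a)$.

Fix $k$ large, and then restrict $|a|+|b|$. The interval belonging to
$\x_{t+kT_0}$ then has length at most $(b-a)/2$ and lies within $(C+1)(b-a)$ of
$[a,b]$. If the initial radius is small, this step can be repeated without
violating the restriction. Either $\mu$ has no zero on one of the intervals, or
the intervals converge geometrically to a point. In both cases $\x$ converges.
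\end{IEEEproof}

For a solution $\x$, let $\u$ solve the variational equation along $\x$ with
$\u_0=\bone$. This equation is of the form~\eqref{lin}. Define
\[
\nu(t)=|\h(\x(t))|+\|\x_t-\x(t)\|,\qquad G(t)=\|\u_t\|,\qquad
Q(t)=\nu(t)/G(t).
\]
Thus $\nu$ measures the speed of $\x$, and $G$ measures its sensitivity to the
initial condition. We have
$|\dot\x(t+s)|\le|\h(\x(t))|+K\max_{[t-r,t+s]}|\x-\x(t)|$. Gronwall's
inequality, \eqref{lower} and Lemma~\ref{lem:lin}(a) give, for $t\ge T_0$ and
$0\le s\le T$,
\begin{equation}\label{apriori}
|\dot\x(t+s)|+\nu(t+s)\le C_T\nu(t),\qquad
C_T^{-1}\le\frac{u_i(t+s)}{G(t)}\le C_T,\qquad Q(t+s)\le C_TQ(t),
\end{equation}
where $C_T\ge1$ is independent of the solution and of the delays.

\begin{lemma}\label{lem:step}
There are an integer $T\ge T_0$ and $\delta>0$, independent of the solution and
of the delays, with the following property. If $\x$ does not converge,
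$t_0\ge T_0$, and $\int_{t_0}^{t_0+T}|\tau(t)-\bar\tau|\,dt\le\delta$ for a
constant $\bar\tau\in[0,r]^{n\times n}$, then $Q(t_0+T)\le Q(t_0)/2$.
\end{lemma}

\begin{IEEEproof}
Shift time so that $t_0=0$. We have $\nu(0)>0$, since otherwise $\x$ is
eventually constant. We write $o(1)$ for quantities that tend to zero with
$\delta$ for fixed $T$, uniformly in all other data. Put $\tilde\u=\u/G(0)$ and
\[
z_i(t)=\frac{f_i(\x(t))+g_i(\bar\x^i(t))}{\nu(0)},\qquad
\bar\x^i(t)=\bigl(x_1(t-\bar\tau^i_1),\dots,x_n(t-\bar\tau^i_n)\bigr).
\]
By~\eqref{apriori}, $|\dot\x(t)/\nu(0)-\z(t)|\le KC_T|\tau(t)-\bar\tau|$ on
$[r,T]$, so
\begin{equation}\label{L1}
\int_r^T|\dot\x(t)/\nu(0)-\z(t)|\,dt=o(1).
\end{equation}

Consider~\eqref{lin} with the constant delays $\bar\tau$ and the coefficients
$\partial_jf_i(\x(t))$ and $\partial_jg_i(\bar\x^i(t))$. Differentiating $\z$
and using~\eqref{L1}, we see that $\z$ solves this system on $[2r,T]$ up to an
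error of $L^1$ norm $o(1)$. The same is true of $\tilde\u$, because $\x$ and
$\tilde\u$ are uniformly Lipschitz on $[0,T]$ and $D\g$ is uniformly continuous
on $[\w,\v]$. Hence $\z$ and $\tilde\u$ are uniformly within $o(1)$ of the exact
solutions with the same histories at time $2r$.

On $[r,2r]$, the ratios $z_i/\tilde u_i$ are bounded independently of $T$. Let
$\eta=1/(8(1+r+Kr))$. By Lemma~\ref{lem:lin}(b), we can choose $T\ge T_0+6r$,
and then $\delta$, so that all ratios $z_i(t)/\tilde u_i(t)$ with
$t\in[T-4r,T]$ lie in one interval of length $\eta$.

Suppose that these ratios are all at least $\eta$. Then $\z\ge c\bone$ on
$[T-4r,T]$, with $c=\eta/C_T$. By~\eqref{L1},
\[
\x(t')-\x(t)\ge\nu(0)\bigl(c(t'-t)-o(1)\bigr)\bone,\qquad
T-4r\le t\le t'\le T .
\]
For small $\delta$, the point $\p=\x(T-2r)$ therefore satisfies
$\x_{T-3r}\le\p\le\x_T$. Since $\g$ is order-preserving and Lipschitz,
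\[
h_i(\p)=\nu(0)z_i(T-2r)+g_i(\p)-g_i(\bar\x^i(T-2r))
\ge\nu(0)(c-o(1))>0 .
\]
By Lemma~\ref{lem:crit}(a), $\x$ converges, a contradiction. By symmetry, the
ratios cannot all be at most $-\eta$.

Consequently all ratios lie in $[-2\eta,2\eta]$, and
$\|\z_T\|\le2\eta\|\tilde\u_T\|$. Now use~\eqref{L1} and
$|\h(\x(T))|\le\nu(0)|\z(T)|+K\|\x_T-\x(T)\|$. For small $\delta$ we obtain
\[
\frac{\nu(T)}{\nu(0)}\le2\eta(1+r+Kr)\|\tilde\u_T\|+o(1)
\le\frac12\|\tilde\u_T\|=\frac{G(T)}{2G(0)} .
\]
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

Call $\bphi\in\mathcal X$ \emph{tame} if $G(t)=O(t^2)$ along its solution. We
show that almost every initial condition is tame, and that tame solutions
converge to a point of $E_0$.

\textbf{Step i) Almost every initial condition is tame.}
Let $\bpsi>\bnull$, and let $\lambda$ range over the interval on which
$\bphi+\lambda\bpsi\in\mathcal X$. The derivative of $x_i(t)$ with respect to
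$\lambda$ is at least $(\min\bpsi)u_i(t)$, and its integral over $\lambda$ is at
most $v_i-w_i$. Hence $\int\sum_{k\ge1}k^{-2}|\u(k)|\,d\lambda<\infty$. For
almost every $\lambda$ we get $|\u(k)|=O(k^2)$, and~\eqref{lower} gives
$G(t)=O(t^2)$.

\textbf{Step ii) Growth near an unstable equilibrium.}
Let $\e\in[\w,\v]$ be an equilibrium with $\alpha(\e)>\sigma>0$, and let
$\bxi>\bnull$ be its Perron vector. While $\x_t$ is near $\e$, the matrices
$A=(a_{ij})$ and $B=(b_{ij})$ of the variational equation satisfy
$\sigma\bxi\le(A+B)\bxi\le(K+1)\bxi$. Since $A\bxi\ge-K\bxi$, also
$B\bxi\le(2K+1)\bxi$. It follows that $e^{\gamma t}\bxi$ is a subsolution of the
variational equation for $\gamma=\sigma/(1+r(2K+1))$. If $t_1\ge T_0$ and $\x$
is close enough to $\e$ on $[t_1-r,t_2]$, Lemma~\ref{lem:lin}(a) thus yields
\begin{equation}\label{growth}
G(t_2)\ge c(\e)\,e^{\gamma(t_2-t_1)}G(t_1),\qquad c(\e)>0 .
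\end{equation}
In particular, if a tame solution converges, its limit is in $E_0$.

\textbf{Step iii) Choice of $\varepsilon$.}
By compactness, we can fix $\sigma>0$ so that every equilibrium in $[\w,\v]$
with $\alpha(\e)\le\sigma$ is within $\rho/2$ of $E_0$. Take the corresponding
$\gamma$, and put $\vartheta=\gamma/(2\gamma+2K)$. With $T$ and $\delta$ from
Lemma~\ref{lem:step}, define $\varepsilon$ by
\[
(2C_T)^{2\varepsilon T^2/\delta}=2^{\vartheta/2}.
\]
Let $I=[lT,(l+1)T]$, and let $\bar\tau$ be the mean of $\tau$ on $I$. Splitting
each increment of $\tau$ into $T$ increments over equal time steps gives
\[
\int_I|\tau-\bar\tau|\le\frac1T\int_I\!\int_I|\tau(t)-\tau(t')|\,dt\,dt'
\le2T\int_I\!\int_0^1|\tau(t+s)-\tau(t)|\,ds\,dt .
\]
If $V(\tau)<\varepsilon$, there are therefore infinitely many $k$ such that
$\int_I|\tau-\bar\tau|>\delta$ for at most $2\varepsilon T^2k/\delta$ of the
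intervals $I\subset[0,kT]$. From now on $k$ runs through these values.

\textbf{Step iv) Tame solutions converge.}
Suppose that $\x$ is tame and does not converge. By Lemma~\ref{lem:step}
and~\eqref{apriori},
\[
Q(lT)\le2^{1-l}\,2^{\vartheta k/2}\,Q(T),\qquad 1\le l\le k .
\]
Hence $\nu$ and $|\dot\x|$ are $O(k^22^{-\vartheta k/2})$ on
$[\vartheta kT,kT]$. Along a subsequence, $\x$ tends uniformly on
$[\vartheta kT-r,kT]$ to an equilibrium $\e$.

If $\alpha(\e)\le\sigma$, then $\x$ converges by Lemma~\ref{lem:crit}(b). If
$\alpha(\e)>\sigma$, then~\eqref{lower} and~\eqref{growth} give
\[
G(kT)\ge c(\e)\,e^{\gamma(1-\vartheta)kT-K\vartheta kT}
=c(\e)\,e^{\gamma kT/2},
\]
so $\x$ is not tame. Both cases are contradictions. With Steps i) and ii), this
proves property (ii) of Definition~\ref{def:gc}.

Finally, the initial conditions whose solutions satisfy the hypothesis of
Lemma~\ref{lem:crit}(b) form a relatively open subset of $\mathcal X$. It
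contains all tame initial conditions, and these are dense by Step i). This
proves property (i).

\subsection{A Lemma on Random Maps of the Line}\label{app:maps}

In the proof of Theorem~\ref{thm:neg}, the delay acts on an oscillator through a
random map between passage times. The next lemma provides a contracting orbit
for such a map.

\begin{lemma}\label{lem:maps}
Let $H=H_\omega$ be increasing $C^2$ diffeomorphisms of $\R$, measurable in
$\omega$, such that
\begin{equation}\label{H}
H_{S^t\omega}(s)=H_\omega(s+t)-t,\qquad
|H(s)-s|+|\log H'(s)|+|(\log H')'(s)|\le C_0 ,
\end{equation}
and $\PP(H'(0)=1)<1$. For every $d>0$, there are a periodic sequence $d_j\ge d$
and $b>0$ with the following property. For all $\omega$ in a flow-invariant set
of probability one, the recursion $t_{j+1}=H(t_j)+d_j$, $j\in\Z$, has a solution
with $\prod_{j=1}^kH'(t_j)=O(e^{-bk})$.
\end{lemma}

\begin{IEEEproof}
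Stationarity gives $\EE H'(0)=\EE[H(1)-H(0)]=1$. By the strict Jensen
inequality, $q=\EE\sqrt{H'(0)}=e^{-4a}$ with $a>0$.

\textbf{Step i) A composition that contracts most points.}
Let $L\ge\max\{C_0,d\}$ and $N\ge2$ be integers, and put $\ell=NL$. For
$c_1,\dots,c_N\in[2L,3L]$, let $H_j(s)=H(s+c_j)$ and
$\Phi=H_N\circ\dots\circ H_1$. Then $L\le H_j(s)-s\le4L$. Define
\[
m(y)=\frac1L\int_{y+2L}^{y+3L}\sqrt{H'},\qquad
e_i=\sup_{iL\le y<(i+1)L}|m(y)/q-1| .
\]
By the ergodic theorem and bounded convergence, $\EE e_i=\EE e_0\to0$ as
$L\to\infty$. Fix $L$ so that $5\EE e_0/a\le1/200$. Below, $C$ denotes constants
that depend only on $C_0$, $L$ and $a$.

Choose the $c_j$ independently and uniformly. Fix $\omega$ and $s\in[0,\ell)$,
and put $y_0=s$ and $y_j=H_j(y_{j-1})$. Successive conditioning shows that
$\sqrt{\Phi'(s)}/\prod_{j=0}^{N-1}m(y_j)$ has mean one. The points
$y_0,\dots,y_{N-1}$ lie in distinct intervals $[iL,(i+1)L)$ with $0\le i<5N$.
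The mean of $\sqrt{\Phi'(s)}$ is therefore at most
$q^N\exp\bigl(\sum_{i=0}^{5N-1}e_i\bigr)$. By Markov's inequality, this is at
most $e^{-3aN}$ outside a set of $\omega$ of probability $1/200$.

We call the intervals $[i\ell,(i+1)\ell)$ \emph{cells}. A cell $J$ is \emph{bad}
if $\int_J\sqrt{\Phi'}>e^{-2aN}$. Once $\ell e^{-aN}\le1/200$, Markov's
inequality and Fubini's theorem provide $c_1,\dots,c_N$ for which $[0,\ell)$ is
bad with probability at most $1/100$. We fix such values for each large $N$. By
stationarity, the same bound holds for every cell.

\textbf{Step ii) Contraction is seldom followed by expansion.}
Let $c$ be uniform on $[0,1]$ and independent of $\omega$, and put $F=\Phi+c$.
Probabilities now refer to $(\omega,c)$. Since $\ell\le F(s)-s\le5\ell$, an
orbit of $F$ has at most one point in each cell.

Let $(T_k)_{k\in\Z}$ be the $N$-periodic sequence with $T_k=H_k$ for $1\le k<N$
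and $T_N=H_N+c$. Put $G_0=\mathrm{id}$, $G_k=T_k\circ\dots\circ T_1$ and
$G_{-k}=(T_0\circ\dots\circ T_{1-k})^{-1}$, so that $G_{Nk}=F^k$.

A \emph{dyadic interval of level} $j\ge0$ is an interval
$J=[i2^j\ell,(i+1)2^j\ell)$. Put $n_J=2^jN$, and let $Z_J$ consist of the points
of the grid $\Z/n_J$ within distance $6\cdot2^j\ell$ of $J$. Define
\[
\Delta_J=\min\bigl|G_{-k}^{-1}(z)-G_{k'}^{-1}(z')\bigr|,\qquad
D_J=\max\bigl\{0,\log(2e^{C_0}/\Delta_J)\bigr\},
\]
where the minimum is over $1\le k\le n_J$, $0\le k'\le n_J$ and $z,z'\in Z_J$.
There are at most $Cn_J^6$ terms. As functions of $c$, $G_{-k}^{-1}(z)-c$ is
non-decreasing and $G_{k'}^{-1}(z')$ is non-increasing. Each term is therefore
at most $x$ on a set of $c$ of length at most $2x$. It follows that
$\PP(D_J>x)\le Cn_J^6e^{-x}$ for $x>0$, and
\begin{equation}\label{ED}
\EE D_J\le C\log(2^jN).
\end{equation}

Let $s\in J$ and $1\le k\le2^j$. Cut $\R$ at the points of $G_i^{-1}(\Z/n_J)$,
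$0\le i\le Nk$, into intervals that are closed on the left and open on the
right. Let $I_k^+$ be the one containing $s$. Define $I_k^-$ in the same way
with $-Nk\le i\le-1$. The endpoints of these two intervals come from grid points
in $Z_J$, so
\begin{equation}\label{Delta}
\Delta_J\le|I_k^+|+|I_{k'}^-|,\qquad 1\le k,k'\le2^j .
\end{equation}
Each $G_i$ used to define $I_k^\pm$ maps it into a single grid interval.
By~\eqref{H}, $\log(F^{\pm k})'$ varies on $I_k^\pm$ by at most
$C_0Nk/n_J\le C_0$. Hence $|I_k^\pm|\le e^{C_0}/(F^{\pm k})'(s)$, and
\begin{equation}\label{valley}
\min\bigl\{\log(F^k)'(s),\ \log(F^{-k'})'(s)\bigr\}\le D_J,\qquad
s\in J,\quad 1\le k,k'\le2^j .
\end{equation}

We need one more consequence of~\eqref{Delta}. Let $J$ be a cell, $s\in J$ and
$s'=F^{-1}(s)$, and suppose that neither $s$ nor $s'$ lies in a bad cell. Then
\begin{equation}\label{pair}
\log F'(s')\le aN\ \text{ and }\ \log F'(s)>-2aN
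\quad\Longrightarrow\quad D_J\ge aN .
\end{equation}
Indeed, the endpoints of cells are grid points, so $I_1^+$ and $F^{-1}(I_1^-)$
lie in the cells of $s$ and $s'$. The integral of $\sqrt{F'}$ over either
interval is thus at most $e^{-2aN}$. The bound on the variation of $\log F'$ now
gives $|I_1^+|\le e^{C_0/2}e^{-aN}$ and
$|I_1^-|=\int_{F^{-1}(I_1^-)}F'\le e^{C_0/2}e^{-3aN/2}$.

\textbf{Step iii) A long contracting orbit.}
Let $p\ge1$ and $J_*=[0,2^p\ell)$. Let $D$ be the sum of $D_J$ over all dyadic
intervals $J\subseteq J_*$. By~\eqref{ED},
\[
\EE D\le C\sum_{j=0}^p2^{p-j}\log(2^jN)\le C2^p\log N .
\]
Since $\int_0^\ell(F^k)'\le5(k+1)\ell$, summing over $k\le2^p$ shows that some
$s_0\in[0,\ell)$ satisfies
\[
\Lambda_k:=\log(F^k)'(s_0)\le Cp,\qquad 0\le k\le2^p .
\]
Let $s_k=F^k(s_0)$, $0\le k<k_*$, be the points of its orbit in $J_*$, and put
$X_k=\log F'(s_k)$. We have $2^p/5\le k_*\le2^p$.

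For a dyadic $J\subseteq J_*$, let $R(J)$ be the largest sum of $X_k$ over a
possibly empty run of consecutive indices with $s_k\in J$. If $J_1$ and $J_2$
are the left and right halves of $J$, then
\begin{equation}\label{merge}
R(J_1)+R(J_2)\le R(J)+D_J .
\end{equation}
This is clear if one of the two terms on the left vanishes. Otherwise, let $Y$
be the sum of the $X_k$ between the two optimal runs. Then
$R(J)\ge\max\{R(J_1),\,R(J_1)+Y+R(J_2)\}$, so
$R(J_1)+R(J_2)-R(J)\le\min\{R(J_2),-Y\}$. If this minimum is positive,
apply~\eqref{valley} at the first point of the second run.

Similarly, \eqref{valley} at $s_i$ gives
$\min\{\Lambda_k-\Lambda_i,-\Lambda_i\}\le D_{J_*}$ for $0\le i<k\le k_*$.
Therefore $R(J_*)\le D_{J_*}+Cp$. Summing~\eqref{merge} over all levels, we
obtain
\begin{equation}\label{plus}
\sum_{k<k_*}\max\{X_k,0\}\le2D+Cp .
\end{equation}

By~\eqref{pair}, an index with $X_k>-2aN$ falls into one of four cases: $k=0$;
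one of $s_k,s_{k-1}$ is in a bad cell; $X_{k-1}>aN$; or the cell $J$ of $s_k$
has $D_J\ge aN$. If $B$ is the number of bad cells in $J_*$, the number of such
indices is thus at most
\[
U=1+2B+\frac{3D+Cp}{aN}.
\]
We have $\EE U\le2^p(1/50+CN^{-1}\log N)+Cp$. Fix $N$ so large that
$\EE U\le2^p/25$ for all large $p$. With probability at least $1/2$ we then have
$U\le2\cdot2^p/25$, and~\eqref{plus} gives
\begin{equation}\label{descent}
\Lambda_{k_*}\le-2aN(2^p/5-U)+aNU\le-2\beta2^p,\qquad \beta:=2aN/25 .
\end{equation}

\textbf{Step iv) An infinite contracting orbit.}
We use the counting argument of Pliss~\cite{Pliss}. Assume~\eqref{descent} and
put $M_k=\max_{k\le i\le k_*}(\Lambda_i+\beta i)$. Then $M_0\ge0$ and
$M_{k_*}\le-\beta2^p$. If $M_k>M_{k+1}$, the drop is at most $C_0N$, and
$\Lambda_i-\Lambda_k\le-\beta(i-k)$ for $k\le i\le k_*$. At least
$\beta2^p/(C_0N)$ indices $k$ therefore have the latter property, and the
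corresponding points $s_k$ lie in distinct cells.

Consider the event that the closure of a given cell contains a point $s$ with
\begin{equation}\label{good}
\log(F^k)'(s)\le-\beta k
\end{equation}
for $1\le k\le k_0$. Its probability $\pi(k_0)$ is the same for all cells, so
$2^p\pi(k_0)\ge\frac12\bigl(\beta2^p/(C_0N)-k_0\bigr)$. Letting $p\to\infty$
gives $\pi(k_0)\ge\beta/(2C_0N)$ for every $k_0$.

These events decrease with $k_0$. By compactness, with positive probability some
$s$ satisfies~\eqref{good} for all $k\ge1$. Fix $c$ for which this has positive
probability in $\omega$. The existence of such an $s\in\R$ is invariant under
the flow, by~\eqref{H}, and so it has probability one. The lemma follows with
$t_1=s+c_1$, $(d_1,\dots,d_N)=(c_2,\dots,c_N,c+c_1)$ and $b=\beta/N$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

We first build a scalar phase equation with a contracting solution. We then
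realize it as a planar oscillator and embed that oscillator in a monotone
system.

\textbf{Step i) A passage map that detects the delay.}
Let $\chi$ be smooth, odd and non-decreasing, with $\chi(\theta)=\theta$ for
$|\theta|\le1+r$ and $\chi'(\theta)=0$ for $|\theta|\ge2+r$. Let $\kappa\ge1$ be
smooth and even, with $\kappa=1$ outside $[-1,1]$. Put $R=3+2r$, and consider
\begin{equation}\label{gate}
\dot\theta(t)=1+\gamma\,\kappa(\theta(t))
\bigl[\chi(\theta(t-\tau(t)))-\chi(\theta(t))\bigr].
\end{equation}
Let $\theta(t;s)$ be the solution equal to $t-s$ for $t\le s-R$. For small
$\gamma>0$ we have $\dot\theta\ge1/2$. The bracket is then non-positive, so
$\dot\theta\le1$, and the bracket vanishes when $|\theta|\ge R$. Hence
$\theta(t;s)=t-H(s)$ once $\theta\ge R$, which defines $H=H_\omega$.

The parameter $s$ enters only through the initial history, and crossing $[-R,R]$
takes time at most $4R$. Thus $\theta$ is smooth in $s$, with uniformly bounded
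first and second derivatives. The function $\zeta(t;s)=-\partial_s\theta(t;s)$
starts at $1$ and ends at $H'(s)$. It solves a linear equation with bounded
coefficients, in which the coefficient of the delayed term is non-negative.
Hence
\begin{equation}\label{zeta}
C^{-1}\le\zeta(t;s)\le C,\qquad|\partial_t\zeta(t;s)|\le C .
\end{equation}
It follows that $H$ satisfies~\eqref{H}.

Integrating~\eqref{gate} gives, uniformly in $\omega$,
\[
H(0)=\gamma U_\kappa+O(\gamma^2),\qquad
U_\kappa=\int_\R\kappa(t)\bigl[\chi(t)-\chi(t-\tau(t))\bigr]dt .
\]
Moreover, $U_\kappa-U_1=\int(\kappa(t)-1)\tau(t)\,dt$. As $\kappa-1$ runs
through an approximate identity, this difference tends to $\hat\tau$ in
$L^1(\PP)$. Since $\hat\tau$ is not constant, we can fix $\kappa$, possibly
$\kappa=1$, such that $U_\kappa$ is not almost surely constant. We then fix
$\gamma$ so small that $H(0)$ is not almost surely constant.

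If $H'(0)=1$ almost surely, then $H(t)-t$ would almost surely be independent of
$t$. By~\eqref{H} and ergodicity, $H(0)$ would be constant. Therefore
Lemma~\ref{lem:maps} applies. We use it with $d=3R$, write $N$ for the period of
$(d_j)$, and fix $\omega$ and $(t_j)$ as in its conclusion. For a periodic delay
the flow has a single orbit, so every phase is admissible.

\textbf{Step ii) The phase.}
Let $\theta_1=0$, $\theta_{j+1}=\theta_j+d_j$ for $j\in\Z$, and
$P=d_1+\dots+d_N$. We call the intervals $[\theta_j-R,\theta_j+R]$ \emph{gates}.
Let $\pi_1=1$ and $\pi_{j+1}=\pi_jH'(t_j)$. During the passage through the $j$th
gate, set
\[
\theta(t)=\theta_j+\theta(t;t_j),\qquad\zeta(t)=\pi_j\,\zeta(t;t_j).
\]
Between gates, let $\dot\theta=1$ and $\dot\zeta=0$. The pieces fit together,
because $\theta_j+t-H(t_j)=\theta_{j+1}+t-t_{j+1}$. By~\eqref{zeta} and
Lemma~\ref{lem:maps},
\begin{equation}\label{phase}
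\tfrac12\le\dot\theta\le1,\qquad|\dot\zeta|\le C\zeta,\qquad
0<\zeta(t)=O(e^{-2\lambda t})\quad(t\to\infty),
\end{equation}
where $C$ and $\lambda>0$ do not depend on $\omega$.

\textbf{Step iii) A planar oscillator.}
Let $Y(\theta)=\int_0^\theta ds/\kappa(s)$ and $a_j=(2j-N-1)(R+1)$. Choose a
smooth, regular, simple closed curve $\Gamma:\R/2P\Z\to\R^2$ with
$\Gamma(\theta+P)=-\Gamma(\theta)$, as follows. On the first $N$ gates,
\[
\Gamma(\theta_j+\theta)=\bigl(a_j+Y(\theta),\,1\bigr),\qquad
|\theta|\le R,\quad 1\le j\le N .
\]
Between these gates, $\Gamma$ moves to the right along the line $y_2=1$. After
the $N$th gate, it turns to the line $y_2=-1$ within the half-plane
$y_1\ge a_N+Y(R)$. The symmetry determines the rest.

Let $\bm\iota=(1,0)^\top$, and define
\[
\Xi(y_1)=\sum_{j=1}^N\chi\bigl(Y^{-1}(y_1-a_j)\bigr),\qquad
\q(\y)=\gamma\,\Xi(y_1)\,\bm\iota .
\]
The function $\Xi$ is odd and non-decreasing. Near the curve, let $\Theta(\y)$
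be the parameter of the point of the curve closest to $\y$ in the Euclidean norm
$|\cdot|_2$. For a large constant $M$, let $\p$ be a smooth compactly supported
vector field on $\R^2$ such that, near the curve,
\[
\p(\y)=\Gamma'(\Theta(\y))-M\bigl(\y-\Gamma(\Theta(\y))\bigr)-\q(\y).
\]
On the $j$th gate, $\kappa(\theta-\theta_j)\Gamma'(\theta)=\pm\bm\iota$ and
$\Xi(\Gamma_1(\theta))=\pm\chi(\theta-\theta_j)+\text{const}$, with the same
sign. Between gates, $\Xi\circ\Gamma_1$ is constant. By~\eqref{gate},
$\y(t)=\Gamma(\theta(t))$ therefore solves
\begin{equation}\label{planar}
\dot\y(t)=\p(\y(t))+\q(\y(t-\tau(t))).
\end{equation}
Along this solution, the Jacobians of the two terms are
\[
A=-MI+\frac{(\Gamma''+M\Gamma')\Gamma'^{\top}}{|\Gamma'|_2^2}
-\gamma\,\Xi'(y_1(t))\,\bm\iota\bm\iota^\top,\qquad
B=\gamma\,\Xi'(y_1(t-\tau(t)))\,\bm\iota\bm\iota^\top .
\]

\textbf{Step iv) A decaying positive supersolution.}
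Let $A^\sharp$ be obtained from $A$ by taking absolute values of the
off-diagonal entries. Put $\delta=M^{-2/3}$ and
\[
Z_i=\sqrt{(\Gamma_i')^2+\delta^2},\qquad
m_i(t)=e^{\lambda t}\zeta(t)Z_i(\theta(t)),\qquad i=1,2 .
\]
We claim that, for large $M$,
\begin{equation}\label{super}
\dot\m(t)\ge A^\sharp\m(t)+B\m(t-\tau(t))+\tfrac\lambda2\m(t).
\end{equation}
In the proof of this claim, constants are independent of $M$ and $\omega$.

Between gates, $\dot\theta=1$, $\dot\zeta=0$, and both terms containing $\Xi'$
vanish. Once $M\delta\ge\max|\Gamma''|$, we have $0\le Z_i'+MZ_i\le2MZ_i$ and
\[
(Z_i'+MZ_i)^2-(\Gamma_i''+M\Gamma_i')^2
=\delta^2\bigl(M^2-(\Gamma_i'')^2/Z_i^2\bigr)\ge0 .
\]
Since $|\Gamma_j'|Z_j\le(\Gamma_j')^2+\delta^2/2$, it follows that
\[
(A^\sharp Z)_i\le-MZ_i+(Z_i'+MZ_i)(1+C\delta^2)\le Z_i'+2CM\delta^2Z_i .
\]
As $M\delta^2\to0$, this gives~\eqref{super} between gates.

In a gate, $\Gamma_2'=\Gamma_2''=0$, so $A$ is diagonal and $A_{22}=-M$. The
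second row of~\eqref{super} follows from $|\dot\zeta|\le C\zeta$. For the first
row, differentiate the solution $\Gamma(\theta_j+\theta(t;s))$
of~\eqref{planar} with respect to $s$ at $s=t_j$. The entry $B_{11}$ is nonzero
only when $\theta(t-\tau(t))$ lies in the same gate, where $\Gamma_1'$ has
constant sign. Hence $u=\zeta|\Gamma_1'(\theta)|$ satisfies
\[
\dot u=A_{11}u+B_{11}u(t-\tau(t)),\qquad
0\le B_{11}u(t-\tau(t))\le Cu(t).
\]
Now $m_1=e^{\lambda t}u\,\phi(\theta)$, where
$\phi=Z_1/|\Gamma_1'|=1+O(\delta^2)$ and $\phi'=O(\delta^2)$ on the gates. Using
$e^{-\lambda\tau}\le1$, we obtain
\[
\dot m_1-A_{11}m_1-B_{11}m_1(t-\tau(t))\ge(\lambda-C\delta^2)m_1 .
\]
This proves~\eqref{super}.

We now fix $M$. By~\eqref{phase}, $\m(t)\to\bnull$ exponentially, and there is
$C_1$, independent of $\omega$, such that
\begin{equation}\label{ratio}
\|\m_t\|\le C_1m_i(t),\qquad i=1,2 .
\end{equation}

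\textbf{Step v) The monotone system.}
Let $\eta=\lambda/(24C_1)$, and let $E$ be the $2\times2$ matrix of ones. By
mollification, choose a smooth bounded matrix function $\hat A$, with bounded
derivative, such that entrywise
\[
(D\p)^\sharp+\eta E\le\hat A\le(D\p)^\sharp+2\eta E .
\]
Put $\hat B=D\q+\eta E$, and let $K_0$ exceed all entries of $\hat A$ and
$\hat B$. For $\nu>0$, let $\bm\sigma(\z)$ have the components
$\nu\tanh(z_i/\nu)$. For $W=\hat A$ or $W=\hat B$, define
\[
\bm s_W(\y,\z)=W(\y)\bm\sigma(\z)+K_0E\bigl(\z-\bm\sigma(\z)\bigr).
\]
Then $\partial_{\z}\bm s_W\ge W$ entrywise, and $\partial_{\y}\bm s_W=O(\nu)$
uniformly.

Write $\x\in\R^4$ as $\x=(\z+\y,\z-\y)$, and set
\[
\f(\x)=\begin{pmatrix}\bm s_{\hat A}(\y,\z)+\p(\y)\\
\bm s_{\hat A}(\y,\z)-\p(\y)\end{pmatrix}-\bigl(\psi(x_i)\bigr)_{i=1}^4,
\qquad
\g(\x)=\begin{pmatrix}\bm s_{\hat B}(\y,\z)+\q(\y)\\
\bm s_{\hat B}(\y,\z)-\q(\y)\end{pmatrix}.
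\]
Here $\psi$ is smooth, vanishes for $|x|\le\max|\Gamma|+1$, and equals $x^3$ for
large $|x|$.

Apart from the diagonal contribution of $\psi$, the $2\times2$ blocks of $D\f$
are $\frac12(\partial_{\z}\bm s_{\hat A}\pm D\p)+O(\nu)$, with the plus sign in
the diagonal blocks. The blocks of $D\g$ are
$\frac12(\partial_{\z}\bm s_{\hat B}\pm D\q)+O(\nu)$. Fix $\nu$ small. Then all
off-diagonal entries of $D\f$ and all entries of $D\g$ are at least $\eta/4$ on
$\R^4$. All terms other than $\psi$ grow at most linearly. Thus
Assumption~\ref{ass} holds with $\v=-\w$ a large multiple of $\bone$. None of
these data depends on $\omega$.

\textbf{Step vi) Attraction.}
By~\eqref{planar}, $\x^\star(t)=(\y(t),-\y(t))$ is a solution. It runs around
the closed curve $(\Gamma,-\Gamma)$ with $\dot\theta\ge1/2$. On this curve
$\h=(\Gamma',-\Gamma')\ne\bnull$.

The function $\x^\star+\rho(\m,\m)$ has the same $\y$-coordinate as $\x^\star$,
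and its $\z$-coordinate is $\rho\m$. Since $\m$ is bounded on $[-r,\infty)$, the
terms with $\psi$ vanish along it for small $\rho>0$. Write $t'=t-\tau(t)$.
By~\eqref{ratio} and~\eqref{super}, for small $\rho$,
\[
\bm s_{\hat A}(\y(t),\rho\m(t))+\bm s_{\hat B}(\y(t'),\rho\m(t'))
\le\rho\Bigl[A^\sharp\m(t)+B\m(t')+\bigl(6\eta C_1+O(\rho^2)\bigr)\m(t)\Bigr]
\le\rho\,\dot\m(t).
\]
Hence $\x^\star+\rho(\m,\m)$ is a supersolution. Because $\bm s_W$ is odd in
$\z$, the function $\x^\star-\rho(\m,\m)$ is a subsolution. Every solution whose
initial condition lies between them stays between them, and so approaches
$\x^\star$ exponentially. Since $\m>\bnull$ on $[-r,0]$, these initial
conditions form a neighborhood of $\x^\star_0$. This proves the theorem.

\subsection{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

If a family has zero mean variation, so does every delay matrix formed from it.
By Theorem~\ref{thm:pos}, the family preserves generic convergence. This proves
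sufficiency in (a) and (b).

A nonconstant stationary ergodic family has a nonconstant component. For this
component, Theorem~\ref{thm:neg} gives a system that almost surely has a
nonempty open set of non-convergent solutions. This completes (a).

For (b), suppose that $V(\tau)>0$ for some $\tau\in\mathcal D$. Translation is a
continuous flow $S^t$ on the compact metric space $\mathcal D$, and the function
\[
\Psi(\omega)=\int_0^1\!\!\int_0^1|\omega(t+s)-\omega(t)|\,ds\,dt
\]
is continuous on $\mathcal D$. Any weak limit, as $T\to\infty$, of the averages
$T^{-1}\int_0^T\delta_{S^t\tau}\,dt$ is an invariant probability measure under
which $\Psi$ has mean at least $V(\tau)$. Some ergodic component $\PP$ therefore
satisfies $\EE\Psi>0$.

Define $\hat\tau(\omega)=\limsup_{k\to\infty}k\int_0^{1/k}\omega(s)\,ds$
componentwise. By Lebesgue's differentiation theorem,
$\hat\tau(S^t\omega)=\omega(t)$ for almost every $t$. We obtain a stationary
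ergodic family with realizations in $\mathcal D$, and it is nonconstant because
$\EE\Psi>0$. By (a), some member of $\mathcal D$ does not preserve generic
convergence.

\end{document}
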